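\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\proba}{\mathbb{P}}

\begin{document}

\title{Affine OneMax on a fixed budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Affine OneMax functions on $n$ bits have average $n/2$ and maximum $n$. The cost of the values in between is studied in the unrestricted black box model. Fix $\eps>0$. For $n^{1/2+\eps}\le a\le n/2$, reaching the value $n/2+a$ takes $\Theta(a^2/\log n)$ evaluations. With a budget of $q$ evaluations, the best expected gain over $n/2$ is $\Theta(\sqrt{q\log n})$ for $n^{1+\eps}\le q\le n^2/\log n$. It is $\Theta(\sqrt{n\log n})$ for $n^{\eps}\le q\le n^{1-\eps}$, a range in which the gain of random search is therefore optimal up to a constant factor. The hardness results hold for uniformly random instances. Their proof combines a polynomial method, a covering lemma from additive combinatorics, and a two-party argument.
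\end{abstract}

\section{Introduction}

On a hard test function, search algorithms are stopped long before they find the maximum. They are then compared by the value they reach with a given budget \cite{jansen-zarges}, or by the time they need to reach a given target \cite{buzdalov}. Such a comparison is easier to interpret if one knows what the best possible algorithm would have achieved.

Affine OneMax (AOM) functions, introduced by Berny \cite{berny}, count the ones in $Mx+b$, where $M$ is a hidden invertible $n\times n$ matrix over $\mathbb{F}_2$ and $b$ is a hidden vector. In his fixed-budget experiment on a random instance with $n=100$, standard heuristics all have median values of at most 73, and none of them improves on random search. This observation suggests a question which does not seem to have been raised. How large must the budget be before \emph{any} algorithm can beat random search on AOM functions, and how fast can it climb afterwards?

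Earlier bounds concern exact maximization or learning. Berny places the black box complexity \cite{droste} of AOM functions between $\Omega(n/\log n)$ and $O(n^{10}\log^2n)$. Sparse Fourier transforms \cite{amrollahi} lead to better upper bounds. In particular, van Doornmalen et al.\ \cite{doornmalen} show that recovering a function with $s\le n$ Fourier coefficients takes between $\Omega(sn/\log 2s)$ and $O(sn\log^2 2s)$ evaluations, so that $O(n^2\log^2n)$ evaluations suffice for AOM functions. None of these lower bounds applies to an intermediate target $n/2+a$. A point of that value can typically be named with $O(a^2/n)$ bits, and counting arguments stop at $a^2/(n\log n)$ evaluations.

In this paper, we show that the true cost is $n$ times larger. For fixed $\eps>0$ and $n^{1/2+\eps}\le a\le n/2$, the target $n/2+a$ costs $\Theta(a^2/\log n)$ evaluations. For example, the value $0.51n$ is already as expensive as the maximum, up to a constant factor. The best expected gain $V(q)$ over $n/2$ with $q$ evaluations satisfies
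\begin{equation}\label{eq:law}
V(q)=\begin{cases}
\Theta(\sqrt{n\log n}) & \text{if } n^{\eps}\le q\le n^{1-\eps},\\
\Theta(\sqrt{q\log n}) & \text{if } n^{1+\eps}\le q\le n^2/\log n .
\end{cases}
\end{equation}
The first line is attained by random search, which thus ceases to be optimal at $q=n^{1+o(1)}$. Between the two ranges, we determine $V(q)$ only up to a polylogarithmic factor. As usual in this model, computation between evaluations is free, and our algorithm does not run in polynomial time.

Most of the work goes into the lower bound. We first show that $q$ evaluations cannot tell a random matrix from a random matrix of rank about $\sqrt{q\log n}$. We then show that, for a matrix of such rank, a short list with a short description contains few good points. Finally, we split the rows in two halves and show that a successful algorithm must produce, for one of the halves, a list with many good points.

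Sec.~\ref{sec:defs} sets the notation and Sec.~\ref{sec:search} presents the algorithm. The three steps of the lower bound occupy Sec.~\ref{sec:rank}, Sec.~\ref{sec:lists}, and Sec.~\ref{sec:complexity}, which ends with the main results. Sec.~\ref{sec:conclusion} lists some remaining problems.

\section{Budgets and targets}\label{sec:defs}

Logarithms are in base 2, $L=\log n$, and $n$ is assumed to be large enough. We identify $\bits$ with $\mathbb{F}_2$ and write $\ell(x)$ for the number of ones in $x$. The class $\mathcal{F}$ of AOM functions consists of the functions $f(x)=\ell(Mx+b)$ on $\bits^n$ with $M$ invertible.

\paragraph{Complexity measures}
The \emph{gain} of $x$ is $f(x)-n/2$. Let $x_1,x_2,\ldots$ be the points evaluated by a randomized adaptive algorithm $A$, and let $T_a(A,f)$ be the index of the first one with gain at least $a$. We define
\[
B(a)=\inf_A\sup_{f\in\mathcal{F}}\E(T_a(A,f)),\qquad
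V(q)=\sup_A\inf_{f\in\mathcal{F}}\E\Big(\max_{l\le q}f(x_l)\Big)-\frac n2\,.
\]

\paragraph{Random instances}
In the \emph{uniform model}, all entries of $M$ and $b$ are independent uniform bits. A \emph{random AOM function} is obtained by conditioning on the invertibility of $M$. If $t\le N$, then $t$ independent uniform vectors of $\bits^N$ are linearly independent with probability at least $\prod_{k\ge1}(1-2^{-k})>1/4$. Passing from the uniform model to a random AOM function therefore multiplies probabilities by at most 4. Algorithms are extended arbitrarily to sequences of values that no AOM function produces.

\paragraph{Fourier analysis}
Let $\chi_u(x)=(-1)^{u\cdot x}$ and $\widehat g(u)=\E_x(g(x)\chi_u(x))$, where a subscript denotes a uniformly distributed variable. If $u_1,\ldots,u_n$ are the rows of $M$ and $\sigma_i=-(-1)^{b_i}$, then
\[
2f(x)-n=\sum_{i=1}^n\sigma_i\chi_{u_i}(x)\,.
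\]
A nonzero function $g$ with at most $s$ nonzero coefficients satisfies $\proba_x(g(x)\ne0)\ge1/s$, because $\|g\|_\infty\le s\|\widehat g\|_\infty\le s\|g\|_\infty\proba_x(g(x)\neq0)$.

\begin{lemma}[Hoeffding \cite{hoeffding}]\label{lem:hoeffding}
Let $S$ be a sum of $m$ values in $[-1,1]$ which are either independent or drawn without replacement from a fixed list. For $y\ge0$, each of the events $S\ge\E(S)+y$ and $S\le\E(S)-y$ has probability at most $\exp(-y^2/(2m))$.
\end{lemma}

\section{Subcube search}\label{sec:search}

A gain of $a$ could be obtained by learning about $2a$ rows of $M$ and satisfying them, which involves $2an$ bits. It is cheaper to learn about $a^2/n$ columns. Let $W_r$ be the span of the first $r$ basis vectors $e_1,\ldots,e_r$. The next lemma combines the hashing used in sparse Fourier transforms \cite{amrollahi} with the coin weighing argument of Erd\H{o}s and R\'enyi \cite{erdos-renyi}.

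\begin{lemma}\label{lem:learn}
Let $L^6\le r\le n$. In the uniform model, $O(nr/\log r)$ nonadaptive evaluations determine the restriction of $f$ to $W_r$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Let $w=\lceil r^{1/3}\rceil\ge L^2$ and choose the integer $\beta$ such that $2n/w\le2^\beta<4n/w$. Sort the rows into $2^\beta$ buckets $I_j$ according to their first $\beta$ bits $j$, and let $F_j=\sum_{i\in I_j}\sigma_i\chi_{u_i}$. The Fourier transform of $z\mapsto 2f(y+z)-n$ on $W_\beta$ is $j\mapsto F_j(y)$. Hence $2^\beta$ evaluations, which we call a probe at $y$, give all the values $F_j(y)$.

Let $U$ be the span of $e_{\beta+1},\ldots,e_{\beta+2w}$. By the Chernoff bound, a given bucket has more than $w$ rows with probability at most $e^{-w/6}$. If it has at most $w$ rows, their restrictions to $U$ are linearly dependent with probability at most $2^{-w}$. Consider a bucket for which neither event occurs.

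The restriction of $F_j$ to $U$ is a signed sum of at most $w$ distinct characters. There are at most $2^{3w^2}$ such sums, and any two differ on a fraction at least $1/(2w)$ of $U$. Since $2^{6w^2}(1-1/(2w))^{12w^3}<1$, some fixed set of $12w^3$ points separates all of them. Probes at these points reveal, for each row in the bucket, its sign $\sigma_i$ and its restriction to $U$.

Next, draw $m=\lceil8w/\log w\rceil$ independent uniform points $v\in U$. For each $k$ with $\beta+2w<k\le r$, probe at the points $v+e_k$ to obtain
\[
F_j(v+e_k)=\sum_{i\in I_j}(-1)^{M_{ik}}\sigma_i\chi_{u_i}(v)\,.
\]
These values determine the bits $M_{ik}$, unless some nonzero $z\in\{-1,0,1\}^{I_j}$ satisfies $\sum_iz_i\chi_{u_i}(v)=0$ at all $m$ points. The $\chi_{u_i}(v)$ are independent uniform signs, and a sum of $s\ge1$ such signs vanishes with probability at most $\min(1/2,s^{-1/2})$. Treating separately the vectors $z$ with at most $\sqrt w$ nonzero entries, we bound the failure probability by
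\[
(2w+1)^{\sqrt w}\,2^{-m}+3^ww^{-m/4}\le2^{-w/\log w}.
\]
There are at most $n$ buckets and $w\ge L^2$, so the total failure probability is at most $1/n$. The number of evaluations is at most $2^\beta(12w^3+rm)=O(nr/\log r)$.
\end{proof}

\begin{algorithm}
\caption{Subcube search}\label{algo:search}
\begin{algorithmic}[1]
\STATE $\text{SubcubeSearch}(f,a)$:
\STATE sample a uniform invertible affine map $\pi$ and set $g\leftarrow f\circ\pi$
\STATE $r\leftarrow\min(n,\lceil5a^2/n\rceil)$
\STATE learn the restriction of $g$ to $W_r$ as in Lemma~\ref{lem:learn}
\STATE $x\leftarrow$ a maximal point of the learned function
\STATE evaluate $f(\pi(x))$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\sqrt n\log^3n\le a\le n/2$. For every $f\in\mathcal{F}$, Alg.~\ref{algo:search} makes $O(a^2/\log(a^2/n))$ evaluations and reaches gain $a$ with probability at least $1-8/n$.
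\end{theorem}

\begin{proof}
The function $g$ is a random AOM function. The number of evaluations is given by Lemma~\ref{lem:learn}, and learning fails with probability at most $4/n$. If $r=n$ then $W_r$ contains the maximal point. Otherwise, work in the uniform model, where the vectors $Mx+b$ are uniform and pairwise independent. The binary entropy at $1/2+\delta$ is at least $1-4\delta^2$, so a given point has gain at least $a$ with probability
\[
p\ge2^{-n}\binom{n}{\lceil n/2+a\rceil}\ge\frac{2^{-4(a+1)^2/n}}{n+1}\ge n2^{-r}.
\]
By Chebyshev's inequality, $W_r$ contains no such point with probability at most $1/(2^rp)\le1/n$. For a random AOM function, this bound becomes $4/n$.
\end{proof}

\section{Low rank instances}\label{sec:rank}

In the \emph{rank $r$ model}, $f(x)=\ell(RHx+b)$, where the $n\times r$ matrix $R$, the $r\times n$ matrix $H$, and the vector $b$ are independent and uniform. We show that an algorithm with a small budget behaves in this model as it does in the uniform model.

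Sherstov and Storozhenko \cite{sherstov} prove a quadratic communication bound for the rank of a matrix shared as a sum. It does not transfer directly, since an evaluation of $f$ is cheap to simulate when the players share the rows, and a player with half of the rows sees a low rank alone. We use instead the fact that probabilities are polynomials in $2^{-r}$, an idea from quantum query complexity \cite{koiran,childs}. Here the degree is not small, but the differences of high order are. For a sequence $p$, let
\[
(\Delta_jp)(r)=2^{-j}p(r)-p(r+1)\,.
\]

\begin{lemma}\label{lem:difference}
Let $g:\bits^n\to\mathbb{C}$ with $|g|\le1$. Let $g_H(v)=g(H^\intercal v)$ and $p_g(r)=\E_H\big((\E_vg_H(v))^n\big)$, where $H$ is of size $r\times n$. Then, for all $t\ge1$,
\[
|(\Delta_{t-1}\cdots\Delta_0p_g)(r)|\le4n^t2^{-(r-1)t/2}.
\]
\end{lemma}

\begin{proof}
We have $\widehat{g_H}(y)=\sum_{z:Hz=y}\widehat g(z)$. Expanding $\widehat{g_H}(0)^n$ gives
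\[
p_g(r)=\sum_{z_1,\ldots,z_n}2^{-r\rho}\prod_{i=1}^n\widehat g(z_i)\,,
\]
where $\rho$ is the rank of $z_1,\ldots,z_n$. The operator $\Delta_{t-1}\cdots\Delta_0$ multiplies $2^{-r\rho}$ by $2^{-t(t-1)/2}\prod_{j=0}^{t-1}(1-2^{j-\rho})$. The last product is the probability that a uniform $t\times\rho$ matrix has rank $t$. From now on, let $H$ be of size $(r+t)\times n$, and let $K=\{0\}^r\times\bits^t$. Then $2^{-r\rho}\prod_{j<t}(1-2^{j-\rho})$ is the probability that the span of $Hz_1,\ldots,Hz_n$ is $K$. Therefore
\[
(\Delta_{t-1}\cdots\Delta_0p_g)(r)=2^{-t(t-1)/2}\,\E_H\sum_{\operatorname{span}(y_1,\ldots,y_n)=K}\ \prod_{i=1}^n\widehat{g_H}(y_i)\,.
\]

Group the sequences $(y_i)$ according to the $t$ positions where their span grows and the vectors at these positions. There are at most $n^t2^{t^2}$ groups. Within a group, each remaining $y_i$ ranges freely over a subspace. The sum of $\widehat{g_H}$ over a subspace is the average of $g_H$ on its orthogonal, and has modulus at most 1. So a group contributes at most $\E_H\prod_{l=1}^t|\widehat{g_H}(y'_l)|$ in modulus, for some fixed linearly independent vectors $y'_1,\ldots,y'_t$.

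The distribution of $H$ is invariant under left multiplication by invertible matrices. We may thus replace the $y'_l$ with uniform vectors of $\bits^{r+t}$, independent of $H$ and conditioned to be linearly independent. Dropping the conditioning costs a factor of at most 4. By Parseval's identity, $\E_y|\widehat{g_H}(y)|\le2^{-(r+t)/2}$ for every $H$. The resulting bound is
\[
2^{-t(t-1)/2}\cdot n^t2^{t^2}\cdot4\cdot2^{-(r+t)t/2}=4n^t2^{-(r-1)t/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rank}
Let $t\ge L$ be an integer with $t^2\ge q\log(n+1)$. Consider an event determined by the first $q$ values seen by a deterministic algorithm. Its probabilities in the uniform model and in the rank $15t$ model differ by at most $5\cdot4^{-t}$.
\end{theorem}

\begin{proof}
Let $P(r)$ be the probability of the event in the rank $r$ model. As $r\to\infty$, the matrix $H$ is injective with probability tending to 1, so $P(r)$ tends to the probability $P(\infty)$ in the uniform model.

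A sequence of values $\tau\in\{0,\ldots,n\}^q$ determines the points $x_1,\ldots,x_q$. Let $\omega$ be a primitive root of unity of order $n+1$ and let $\theta$ be uniform in $\{0,\ldots,n\}^q$. The indicator of the event that $\tau$ is observed is
\[
\E_\theta\Big(\omega^{-\sum_l\theta_l\tau_l}\prod_{i=1}^n\omega^{\sum_l\theta_l[u_i\cdot x_l+b_i]}\Big),
\]
where $[\,\cdot\,]$ turns a bit into an integer. Given $H$, the pairs $(u_i,b_i)$ are independent and identically distributed. The probability of $\tau$ is therefore an average of sequences $p_g(r)$ multiplied by constants of modulus 1, where $g(u)$ is the average of $\omega^{\sum_l\theta_l[u\cdot x_l+c]}$ over $c\in\bits$.

Let $Q_0=P$ and $Q_{j+1}=\Delta_jQ_j$. There are at most $2^{t^2}$ sequences $\tau$, and $n^t\le2^{t^2}$. By Lemma~\ref{lem:difference}, for all $s\ge0$,
\[
|Q_t(5t+s)|\le4\cdot2^{2t^2-(5t+s-1)t/2}\le4\cdot2^{-s/2}.
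\]
Moreover, $|Q_j|\le\prod_{i\ge0}(1+2^{-i})<5$ for all $j$. We claim that
\[
|Q_j(5t+s)|\le5\cdot4^{t-j}(3/4)^s\qquad(1\le j\le t,\ s\ge0)\,.
\]
The cases $j=t$ and $s=0$ have just been proved. The others follow, by downward induction on $j$ and upward induction on $s$, from $|Q_j(r+1)|\le\frac12|Q_j(r)|+|Q_{j+1}(r)|$. Since $Q_1(r)=P(r)-P(r+1)$ and $(3/4)^{10}<1/16$,
\[
|P(15t)-P(\infty)|\le\sum_{s\ge10t}5\cdot4^{t-1}(3/4)^s\le5\cdot4^{-t}.\qedhere
\]
\end{proof}

\section{Lists of good points}\label{sec:lists}

This section involves no algorithm. Let $m$, $N$, and $d$ be positive integers at most $n$, with $d\ge4L$. Let $u_1,\ldots,u_m$ be independent uniform vectors of $\bits^N$, still called rows, and let
\[
F(x)=\sum_{i=1}^m\chi_{u_i}(x)\,.
\]
With about $N^2$ bits, one can describe an affine subspace of dimension $N/2$ on which $N/2$ terms of $F$ are equal to 1. We will see that, for lists of moderate size, no description of that length does much better.

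A set $G\subset\bits^N$ is \emph{large} if $|G|\ge n^{10}$. Let $\phi_G(u)$ be the average of $\chi_u$ on $G$, so that the average of $F$ on $G$ is $\sum_i\phi_G(u_i)$. A \emph{level} is a number $\eta\in\{1,1/2,1/4,\ldots\}$ with $\eta\ge\sqrt{d/n}$. There are at most $L/2$ levels. Let $S_G(\eta)$ be the sum of those terms $\phi_G(u_i)$ which lie in $[\eta,2\eta)$. Then
\begin{equation}\label{eq:levels}
\E_{x\in G}F(x)\le2\sqrt{nd}+\sum_\eta S_G(\eta)\,.
\end{equation}

\begin{definition}
A \emph{type} is a pair $(\eta,k)$, where $\eta$ is a level and $k$ is a power of two in $[4L,N]$. Its \emph{scale} is $\lambda=k/\eta$. A large set $G$ \emph{has type} $(\eta,k)$ if
\[
2^{-2k}<\proba_u(\phi_G(u)\ge\eta/2)\le2^{-k}.
\]
\end{definition}

This probability is at least $2^{-N}$, since $\phi_G(0)=1$. It is at most $n^{-9}$, by Markov's inequality and $\E_u(\phi_G(u)^2)=1/|G|$. Hence a large set has exactly one type for each level. There are at most $L^2/2$ types, and scales are powers of two in $[4L,n^{3/2}]$.

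Our first lemma bounds $S_G(\eta)$ when $G$ lies in a small set taken from a small family. It replaces $G$ with a random sample, following Maurey's empirical method as used for Fourier matrices in \cite{rudelson,haviv}.

\begin{lemma}\label{lem:sample}
Fix a scale $\lambda$, a set $I$ of levels with least element $\eta_0$, and a nonempty family $\mathcal{Y}$ of subsets of $\bits^N$ of size at most $2^y$. With probability at least $1-3\cdot2^{-3d}$, every large set $G$ which lies in a member of $\mathcal{Y}$ and has type $(\eta,\lambda\eta)$ for all $\eta\in I$ satisfies
\[
\sum_{\eta\in I}S_G(\eta)\le\frac{4(\log|\mathcal{Y}|+3d)}{\lambda}+\frac{256y}{\eta_0}\,.
\]
\end{lemma}

\begin{proof}
We may assume $\lambda\eta_0\ge4L$. Choose $Y\in\mathcal{Y}$ and, for each $\eta\in I$, a sequence of $32\lambda/\eta$ points of $Y$. Let $U_\eta$ be the set of all $u$ such that the average of $\chi_u$ on this sequence is at least $3\eta/4$. We call the choice a \emph{test} if each $U_\eta$ has density at most $4\cdot2^{-\lambda\eta}$. There are at most $|\mathcal{Y}|2^{64\lambda y/\eta_0}$ tests.

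For a given test, let $\psi(u)$ be the greatest $\eta\in I$ with $u\in U_\eta$, or 0 if there is none. Then
\[
\E_u2^{\lambda\psi(u)/2}\le1+\sum_{\eta\in I}4\cdot2^{-\lambda\eta/2}\le1+1/n\,,
\]
so $2^{\lambda\sum_i\psi(u_i)/2}$ has expectation less than 3. By Markov's inequality and a union bound, with probability at least $1-3\cdot2^{-3d}$ all tests satisfy
\begin{equation}\label{eq:test}
\frac\lambda2\sum_{i=1}^m\psi(u_i)\le\log|\mathcal{Y}|+\frac{64\lambda y}{\eta_0}+3d\,.
\end{equation}

Fix rows with this property and a set $G$ as in the statement. For $\eta\in I$, draw the $32\lambda/\eta$ points independently and uniformly from $G$. By Lemma~\ref{lem:hoeffding}, for each $u$, the sample average deviates from $\phi_G(u)$ by $\eta/4$ or more in a given direction with probability at most $e^{-\lambda\eta}$. The expected density of $U_\eta$ is thus at most $2\cdot2^{-\lambda\eta}$, and the density condition holds with probability at least $1/2$. The probability that $U_\eta$ misses some row with $\phi_G(u_i)\ge\eta$ is at most $ne^{-4L}<1/2$. Hence there is a test in which every $U_\eta$ contains all such rows. For this test, $\sum_{\eta\in I}S_G(\eta)\le2\sum_i\psi(u_i)$, and \eqref{eq:test} gives the result.
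\end{proof}

We now need small families of small sets which capture a part of $G$. Let $\langle\Gamma\rangle_j$ be the set of sums of at most $j$ elements of $\Gamma$, including 0. The elements of $\Gamma$ are called its generators. The following lemma is a variant of a result of Bloom \cite[Theorem~3.1]{bloom}, whose sampling argument goes back to Bateman and Katz \cite{bateman}. We include a proof because we need a bound on the number of terms in the sums. Norms are taken with respect to the uniform distribution.

\begin{lemma}\label{lem:bloom}
Let $h\ge2$ be even and let $s$ be a positive integer such that $\|\phi_G\|_h\ge2h/s$. Then there is a set $\Gamma\subset G$ with $|\Gamma|\le s$ and $|G\cap\langle\Gamma\rangle_{2h}|\ge|G|/s$.
\end{lemma}

\begin{proof}
Suppose not. Draw $x_1,\ldots,x_s$ independently and uniformly from $G$, and let $J$ be the set of indices $j$ such that $x_j\in\langle\{x_1,\ldots,x_{j-1}\}\rangle_{2h}$. Given the earlier points, $j$ belongs to $J$ with probability less than $1/s$. Hence $\E(2^{|J|})\le(1+1/s)^s<3$.

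Call a set of $h$ indices a relation if the corresponding points sum to 0. The symmetric difference of two distinct relations has at most $2h$ elements and zero sum, so its greatest element is in $J$. Distinct relations thus have distinct intersections with $J$, and there are at most $2^{|J|}$ relations. But their expected number is $\binom sh\|\phi_G\|_h^h\ge(s/h)^h(2h/s)^h\ge4$, a contradiction.
\end{proof}

\begin{definition}
Let $(\eta,k)$ be a type of scale $\lambda$ and let $\xi=\log(2/\eta)$. A \emph{cover} of this type is a set $\langle\Gamma\rangle_{2h}$ with $|\Gamma|\le s$, where
\begin{enumerate}
\item $h=2k$ and $s=16\lambda$ for a \emph{coarse} cover;
\item $h=2\lceil k/\xi\rceil$ and $s=8h/\eta^2$ for a \emph{fine} cover.
\end{enumerate}
\end{definition}

Coarse covers have few generators, whereas fine covers have few points.

\begin{lemma}\label{lem:covers}
Covers of type $(\eta,k)$ have the following properties:
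\begin{enumerate}
\item A coarse cover has at most $2^{14k\xi}$ points.
\item A fine cover has at most $2^{21k}$ points and at most $24k/(\xi\eta^2)$ generators.
\item If $G$ has type $(\eta,k)$, then there is a cover of each kind which has its generators in $G$ and contains at least $|G|/n^2$ points of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $1\le\xi\le L/2$ and $k\ge4L$, so that $2k/\xi\le h\le3k/\xi$ for a fine cover. A cover has at most $(es/(2h))^{2h}$ points. The logarithm of this number is $4k\log(4e/\eta)\le14k\xi$ in the coarse case and $2h\log(4e/\eta^2)\le7h\xi\le21k$ in the fine case.

If $G$ has type $(\eta,k)$ then $\|\phi_G\|_h\ge(\eta/2)2^{-2k/h}$. This is at least $\eta/4=2h/s$ in the coarse case and at least $\eta^2/4=2h/s$ in the fine case. In both cases $s\le n^2$, because $k\le n$ and $\eta^2\ge d/n$. Lemma~\ref{lem:bloom} gives the last property.
\end{proof}

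\begin{theorem}\label{thm:lists}
There is an absolute constant $C_0$ and, for each $\gamma>0$, a constant $C_\gamma$ such that the following holds for $n$ large enough in terms of $\gamma$. Let $\mathcal{X}$ be a fixed family of at most $2^{N^2}$ subsets of $\bits^N$, each of size at most $2^d$. With probability at least $1-2^{-2d}$, every $X\in\mathcal{X}$ contains
\begin{enumerate}
\item fewer than $2^{4L^4}$ points with $F(x)\ge C_0(N+\sqrt{nd})$;
\item fewer than $n^{C_\gamma}$ points with $F(x)\ge n^\gamma N+C_0\sqrt{nd}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each type $(\eta,k)$ of scale $\lambda$, let $\mathcal{Y}(\eta,k)$ be the family of its coarse covers, so that $\log|\mathcal{Y}(\eta,k)|\le16\lambda N$. For $1\le z\le\min(N,32\lambda)$, let $\mathcal{Y}_z(\eta,k)$ be the family of fine covers obtained in three steps. Choose a subspace of dimension $z$, then a coarse cover of type $(\eta,k)$ with generators in that subspace, then a fine cover of the same type with generators in that coarse cover. By Lemma~\ref{lem:covers},
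\begin{equation}\label{eq:count}
\log|\mathcal{Y}_z(\eta,k)|\le Nz+16\lambda z+\frac{24k}{\xi\eta^2}\cdot14k\xi=Nz+O(\lambda^2)\,.
\end{equation}
Apply Lemma~\ref{lem:sample} to $\mathcal{X}$ and to all these families, with every scale and every set of levels. This makes at most $n^2$ applications, so they all succeed with probability at least $1-2^{-2d}$. We assume that they do.

\emph{Scales above $N$.}
Let $G$ be a large subset of some $X\in\mathcal{X}$. Let $I_\lambda$ be the set of levels at which the type of $G$ has scale $\lambda$. If $I_\lambda$ is not empty, the family $\mathcal{X}$ gives
\[
\sum_{\eta\in I_\lambda}S_G(\eta)\le\frac{4(N^2+3d)}\lambda+\frac{256d}{\min I_\lambda}\,.
\]
The numbers $\min I_\lambda$ are distinct levels, so their inverses sum to at most $2\sqrt{n/d}$. Summing over the powers of two $\lambda>N$ and using \eqref{eq:levels} and $d\le\sqrt{nd}$, we get
\begin{equation}\label{eq:small}
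\E_{x\in G}F(x)\le O(N+\sqrt{nd})+\Sigma(G),\qquad
\Sigma(G)=\sum_{\lambda\le N}\sum_{\eta\in I_\lambda}S_G(\eta)\,.
\end{equation}
It remains to find, in every sufficiently big set $G_0\subset X$, a large subset $G$ with small $\Sigma(G)$. The theorem then follows by taking for $G_0$ the set of points of $X$ which reach the threshold. Intersecting a set with a cover may change its types, so we iterate.

\emph{First statement.}
Let $|G_0|\ge2^{4L^4}$. Choose a nonzero subspace $Z$ which maximizes $|G_0\cap Z|/(\dim Z)^{3L^3}$, and let $z=\dim Z$ and $G_1=G_0\cap Z$. Comparison with the whole space shows that $|G_1|\ge2^{L^4}$.

Start with $G=G_1$. As long as $G$ has a type which has been treated fewer than two times, treat this type by intersecting $G$ with a cover given by Lemma~\ref{lem:covers}. We use a coarse cover the first time and a fine cover the second time. There are at most $L^2$ steps. Hence $|G|\ge2^{-2L^3}|G_1|$ throughout, and $G$ stays large.

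Let $(\eta,k)$ be a type of the final set $G$, and let $\lambda$ be its scale. This type has been treated twice. Its coarse cover spans a nonzero subspace of dimension at most $16\lambda$ which contains $G$. By the choice of $Z$, we have $(z/(16\lambda))^{3L^3}\le2^{2L^3}$, and thus $z\le32\lambda$. The coarse cover has its generators in $Z$, and the fine cover has its generators in the coarse one. So $G$ lies in a member of $\mathcal{Y}_z(\eta,k)$.

For each nonempty $I_\lambda$, let $\eta_0=\min I_\lambda$ and use the family $\mathcal{Y}_z(\eta_0,\lambda\eta_0)$, with $y=21\lambda\eta_0$. By Lemma~\ref{lem:sample} and \eqref{eq:count},
\[
\sum_{\eta\in I_\lambda}S_G(\eta)=O\Big(\frac{Nz+d}{\lambda}+\lambda\Big).
\]
Summing over the scales $\lambda$ between $z/32$ and $N$ gives $\Sigma(G)=O(N+d)$. Together with \eqref{eq:small}, this proves the first statement.

\emph{Second statement.}
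Let $\rho=n^{\gamma/3}$ and group the types into cells according to the integer parts of $\log_\rho(1/\eta)$ and $\log_\rho\lambda$. There are at most $\kappa=(1+5/\gamma)^2$ cells. Let $C_\gamma=10+2\kappa$ and $|G_0|\ge n^{C_\gamma}$. Start with $G=G_0$. As long as $G$ has a type in an untreated cell, treat this cell by intersecting $G$ with the coarse cover given by Lemma~\ref{lem:covers} for that type. Again $G$ stays large.

Let $(\eta,k)$ be a type of the final set $G$, of scale $\lambda\le N$. Then $G$ lies in a coarse cover of some type $(\eta',k')$ of scale $\lambda'$, with $\eta'\le\rho\eta$ and $\lambda'\le\rho\lambda$. Use the family $\mathcal{Y}(\eta',k')$, with $I=\{\eta\}$ and $y=7Lk'\le7L\rho^2\lambda\eta$. We get
\[
S_G(\eta)=O(\rho N+d/\lambda+L\rho^2\lambda)\,.
\]
Since $4L\le\lambda\le N$ and there are at most $L/2$ levels, $\Sigma(G)=O(L^2\rho^2N+d)$. As $L^2\rho^2=o(n^\gamma)$, the second statement follows from \eqref{eq:small}.
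\end{proof}

\section{Black box complexity}\label{sec:complexity}

We now follow the conditional probability that a point is good, as the evaluations proceed. As in Raz's time-space lower bound \cite{raz}, we stop at the first step where this probability becomes significant. Theorem~\ref{thm:lists} limits the number of points for which this can happen.

\begin{lemma}\label{lem:halves}
Let $q$, $t$, and $d$ be positive integers and $N=15t+1$. Assume that $t\ge L$, $t^2\ge q\log(n+1)$, $N\le n$, $4L\le d\le n$, and $a\ge\sqrt{18nd}$. Assume also one of the following conditions, where $\gamma>0$ is fixed:
\begin{enumerate}
\item $a/3\ge C_0(N+\sqrt{nd})$ and $d/3\ge4L^4+1$;
\item $a/3\ge n^\gamma N+C_0\sqrt{nd}$ and $d/3\ge C_\gamma L+1$.
\end{enumerate}
Then, on a random AOM function, any algorithm reaches gain $a$ within $q$ evaluations with probability at most $20\cdot4^{-t}+12qn^22^{-d/3}$.
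\end{lemma}

\begin{proof}
By averaging, we may assume that the algorithm is deterministic. By Theorem~\ref{thm:rank} and the factor 4 of Sec.~\ref{sec:defs}, it is enough to prove the bound $3qn^22^{-d/3}$ in the rank $15t$ model. Fix $H$, and let $u_i\in\bits^N$ be the $i$th row of $R$ followed by the bit $b_i+1$. The $u_i$ are independent and uniform, and $2f(x)-n=F(Hx,1)$, where $F=\sum_{i=1}^n\chi_{u_i}$. We thus have an algorithm which evaluates $F$ at nonzero points of $\bits^N$, and which succeeds if it sees a value of at least $2a$. Only nonzero points are considered below.

\emph{Splitting the rows.}
Write $F=F_1+F_2$, where $F_1$ consists of the first $\lfloor n/2\rfloor$ terms. A point is \emph{$j$-good} if $F_j(x)\ge a/3$, and \emph{good} if it is both 1-good and 2-good. The run depends only on the multiset of rows. Condition on a multiset for which it succeeds, and let $x$ be the first evaluated point with $F(x)\ge2a$. The rows are in uniformly random order, so each $F_j(x)$ is the sum of a sample without replacement, with mean at least $2a/3$. By Lemma~\ref{lem:hoeffding}, $x$ fails to be good with probability at most $2\exp(-a^2/(18n))\le2\cdot2^{-d}$. It remains to bound the probability that a good point is evaluated.

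Let the \emph{transcript} $\tau_l$ be the sequence of pairs $(F_1(x),F_2(x))$ at the first $l$ evaluated points. We only consider transcripts of positive probability. A transcript has at most $n^2$ extensions by one step, so there are at most $2n^{2q}\le2^{N^2}$ transcripts in all. A transcript $\tau$ determines the evaluated points and imposes separate conditions on the two halves of the rows. The halves are therefore independent given $\tau$. If $p_j(x\mid\tau)$ denotes the conditional probability that $x$ is $j$-good, then $x$ is good with conditional probability
\[
p(x\mid\tau)=p_1(x\mid\tau)\,p_2(x\mid\tau)\,.
\]

\emph{Few points are significant.}
Let $X_j(\tau)=\{x:p_j(x\mid\tau)\ge2^{-2d/3}\}$. Say that $\tau$ is \emph{$j$-crowded} if $|X_j(\tau)|\ge2^d$, and \emph{crowded} if this holds for some $j$. For each $j$-crowded $\tau$, select a list of exactly $2^d$ points of $X_j(\tau)$. These lists form a family which does not depend on the rows. Let $D_j$ be the event that one of them contains more than $2^{d/3-1}$ points which are $j$-good. Theorem~\ref{thm:lists}, applied to $F_j$, gives $\proba(D_j)\le2^{-2d}$.

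Given a $j$-crowded $\tau$, the expected number of $j$-good points in its list is at least $2^{d/3}$. It is also at most $2^{d/3-1}+2^d\proba(D_j\mid\tau)$. Hence $\proba(D_j\mid\tau)\ge2^{-2d/3-1}$ and, for each $l$,
\[
\proba(\tau_l\text{ is $j$-crowded})\le2^{2d/3+1}\proba(D_j)\le2^{-d}.
\]

\emph{The first significant step.}
For a transcript $\tau$ of length less than $q$, let $W(\tau)$ be the set of points $x$ with $p(x\mid\tau)<2^{-4d/3}$ which belong to $X_1(\tau')\cup X_2(\tau')$ for some uncrowded extension $\tau'$ of $\tau$ by one step. This set is determined by $\tau$ and has at most $n^22^{d+1}$ points. Given $\tau$, it contains a good point with probability at most $2n^22^{-d/3}$.

Suppose that a good point $x$ is evaluated and that none of $\tau_1,\ldots,\tau_q$ is crowded. Then $p(x\mid\tau_q)=1$, whereas $p(x\mid\tau_0)\le\exp(-a^2/(9n))<2^{-4d/3}$ by Lemma~\ref{lem:hoeffding}. Let $l\ge1$ be the first index with $p(x\mid\tau_l)\ge2^{-4d/3}$. One of the two factors of $p(x\mid\tau_l)$ is at least $2^{-2d/3}$, so $x\in W(\tau_{l-1})$.

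Altogether, the probability of success is at most
\[
2\cdot2^{-d}+2q2^{-d}+2qn^22^{-d/3}\le3qn^22^{-d/3}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $n$ large enough and $\sqrt n\log^3n\le a\le n/2$. On a random AOM function, any algorithm reaches gain $a$ within $ca^2/\log n$ evaluations with probability at most $2^{-ca^2/n}$.
\end{theorem}

\begin{proof}
Let $t=\lfloor c_0a\rfloor$, $d=\lfloor c_0^2a^2/n\rfloor$, and $q=\lfloor t^2/\log(n+1)\rfloor$, where $c_0>0$ is a small absolute constant. Then $N+\sqrt{nd}\le17c_0a$ and $d=\Omega(L^6)$, so Lemma~\ref{lem:halves} applies with its first condition. Since $q\le n^2$ and $t\ge d$, the resulting bound is $2^{-\Omega(d)}$.
\end{proof}

In this range, a single uniform point has gain at least $a$ with probability $2^{-\Theta(a^2/n)}$. Thus $ca^2/\log n$ adaptive evaluations improve on one blind guess by no more than a constant factor in the exponent.

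\begin{corollary}
Fix $\eps>0$. For $n^{1/2+\eps}\le a\le n/2$, $B(a)=\Theta(a^2/\log n)$, with constants depending only on $\eps$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lower}, the expected runtime of any algorithm on a random AOM function is at least $ca^2/(2\log n)$. For the upper bound, restart Alg.~\ref{algo:search} until it succeeds, and use Theorem~\ref{thm:upper} with $\log(a^2/n)\ge2\eps\log n$.
\end{proof}

\begin{corollary}
Fix $\eps\in(0,1/2]$. Then $V(q)$ satisfies \eqref{eq:law}, with constants depending only on $\eps$. For $n^\eps\le q\le n^{1-\eps}$, random search has expected gain $\Theta(V(q))$ on every AOM function.
\end{corollary}

\begin{proof}
If no algorithm reaches gain $a$ on a random AOM function within $q$ evaluations with probability more than $1/n$, then $V(q)\le a+1$.

Let $n^\eps\le q\le n^{1-\eps}$. Take $t=\lceil n^{1/2-\eps/3}\rceil$, $\gamma=\eps/4$, and $d=\lceil3(C_\gamma+5)L\rceil$. Then $n^\gamma N\le\sqrt n$, so Lemma~\ref{lem:halves} applies with its second condition for some $a=O(\sqrt{nd})$. The resulting probability is $O(1/n^2)$, hence $V(q)=O(\sqrt{n\log n})$. On every AOM function, random search sees $q$ independent binomial variables with parameters $n$ and $1/2$. By the standard estimate for their maximum, its expected gain is $\Theta(\sqrt{n\log q})=\Theta(\sqrt{n\log n})$.

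Let $n^{1+\eps}\le q\le n^2/\log n$ and $a=\sqrt{(q\log n)/c}$. If $a\le n/2$ then Theorem~\ref{thm:lower} gives $V(q)\le a+1$. Otherwise, $V(q)\le n/2<a$. Conversely, let $a'=c'\sqrt{q\log n}$, where $c'>0$ is small in terms of $\eps$. By Theorem~\ref{thm:upper}, Alg.~\ref{algo:search} with target $a'$ makes at most $q$ evaluations and has expected gain at least $a'-8$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The best achievable progress on AOM functions has two phases. For budgets between $n^\eps$ and $n^{1-\eps}$, no algorithm beats the gain of random search by more than a constant factor. From $n^{1+\eps}$ to $n^2/\log n$, the optimal gain grows as $\sqrt{q\log n}$. In the second phase, it is optimal up to a constant factor to learn the function on a random affine subspace, and only the last evaluation needs to be adaptive.

The transition is not resolved to within constant factors. For $q=n^{1+o(1)}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} and random search only show that $V(q)$ equals $\sqrt{n+q}$ up to a polylogarithmic factor. We expect $V(q)=\Theta(\sqrt{(n+q)\log n})$ there too. Another problem is computational. Alg.~\ref{algo:search} solves a nearest codeword problem in a random linear code, and we do not know which gain can be reached in polynomial time with the same budget. Finally, our lower bound uses the independence of the rows, so it does not apply to Berny's instances built from short sequences of transvections.

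\end{document}
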